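# The Exact Communication Complexity of SCAFFOLD for Federated Saddle Point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SCAFFOLD-S, the drift-corrected local gradient descent-ascent method of Hou, Thekumparampil, Fanti and Oh for strongly convex-concave federated minimax problems. Its known worst-case guarantee is $\tilde O(\kappa^2)$ rounds, where $\kappa$ is the condition number, and a Catalyst outer loop reduces this to $\tilde O(\kappa)$. The method synchronizes when a coin lands heads, and a coin of bias $1/\tau$ is treated as a stand-in for a fixed period $\tau$. We ask whether the coin matters, and answer by finding the optimally tuned complexity of both versions up to absolute constants. Under arbitrary heterogeneity it is $\Theta(\kappa^{6/5}\log\frac1\epsilon)$ with a coin and $\Theta(\kappa\log\frac1\epsilon)$ with a fixed period. When the clients' Hessians are close, the ranking reverses: the exponent of the similarity ratio is $4/3$ with a coin and $2$ with a fixed period. The better of the two versions is optimal in a class that allows any distribution of round lengths and any linear local solver. The upper bounds hold for general nonquadratic objectives, and the lower bounds use two quadratic clients.

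**Table 1.** Communication rounds with exact gradients, omitting a factor $\log(1/\epsilon)$. Arbitrary heterogeneity is the case $\Delta=2\kappa$.

| Algorithm | $\delta$-similar clients | Arbitrary heterogeneity |
|---|---|---|
| *Earlier work* | | |
| SCAFFOLD-S (Hou et al., 2021) | $\tilde O(\kappa^2)$ | $\tilde O(\kappa^2)$ |
| SCAFFOLD-Catalyst-S (Hou et al., 2021) | $\tilde O(\kappa)$ | $\tilde O(\kappa)$ |
| ProxSkip-GDA (Zhang et al., 2023) | $O(\kappa)$ | $O(\kappa)$ |
| SMMDS (Beznosikov et al., 2021) | $O(\Delta)$ | $O(\kappa)$ |
| *This work* | | |
| SCAFFOLD-S, coin (Theorem 1) | $\Theta(\min\{\Delta^{4/3},\Delta^{4/5}\kappa^{2/5}\})$ | $\Theta(\kappa^{6/5})$ |
| SCAFFOLD-S, fixed period (Theorem 2) | $\Theta(\min\{\Delta^{2},\kappa\})$ | $\Theta(\kappa)$ |
| Best stationary averaging method (Theorem 3) | $\Theta(\min\{\Delta^{4/3},\kappa\})$ | $\Theta(\kappa)$ |
| SCAFFOLD-Catalyst-S (Theorem 4) | $O(\Delta\log(1+\Delta))$ | $O(\kappa\log(1+\kappa))$ |

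**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\mu,\ \beta,\ \delta$ | Strong convex-concavity, smoothness, second-order similarity |
| $\kappa,\ \Delta$ | $\beta/\mu$ and $\delta/\mu$ |
| $\gamma_l,\ \gamma_g$ | Local and global stepsizes |
| $N$ | Number of local steps in a round |
| $p,\ \tau$ | Synchronization probability, synchronization period |
| $\operatorname{avg}$ | Average over the $n$ clients |

## 1. Introduction

In federated saddle point optimization, $n$ clients cooperate through a server to solve
$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^d}\Big\{f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)\Big\},$$
where only client $i$ can query the strongly convex-concave function $f_i$. Communication is the scarce resource, so clients take several local steps between synchronizations.

Hou et al. (2021) adapted SCAFFOLD (Karimireddy et al., 2020) to this problem. Their method, SCAFFOLD-S, has three parameters: a local stepsize, a global stepsize, and the probability $p$ of synchronizing after each step. They proved a worst-case bound of $\tilde O(\kappa^2)$ rounds. They then applied Catalyst (Lin et al., 2015) to reach the $\tilde O(\kappa)$ rate of Minibatch Mirror-prox. Their theorems use the coin, their experiments use a fixed period $\tau$, and they compare the two conventions by setting $p=1/\tau$.

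For minimax problems there is reason to doubt this identification. Descent-ascent trajectories rotate. A fixed period can resonate with a rotation, so that each round ends almost where it began. A geometric number of steps cannot resonate. On the other hand, a geometric number cannot be made always equal to two, and two is the largest number of steps for which heterogeneity cancels exactly in the server update.

We therefore ask: *what is the true communication complexity of SCAFFOLD-S, and does it depend on how synchronization times are chosen?* Both effects above turn out to change the exponent.

### 1.1 Our Contributions

- We determine the complexity of SCAFFOLD-S with a coin, optimized over its three parameters. Under arbitrary heterogeneity the exponent is $6/5$, improving the known exponent $2$. It is attained by a fair coin and $\gamma_g=\gamma_l/2$.
- We determine the complexity with a fixed period. The coin is faster by a factor $\kappa^{1/3}$ at $\Delta=\sqrt\kappa$, and slower by a factor $\kappa^{1/5}$ at $\Delta\asymp\kappa$. The crossover is at $\Delta\asymp\kappa^{3/4}$.
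- We show that other distributions of $N$, local extragradient steps, local momentum and exact local proximal solves cannot beat the better of these two versions.
- We deduce what Catalyst contributes. Up to a logarithm, it attains the optimal dependence on $\Delta$, which no method in this class does when $1\ll\Delta\ll\kappa$.

All results concern exact gradients, parameters that stay constant across rounds, and the last server iterate.

## 2. Related Work

For minimization, drift correction followed by averaging gives linear dependence on the similarity constant. The proximal version is DANE (Shamir et al., 2014), whose analysis on quadratics exploits the cancellation of first-order errors under averaging. We use that cancellation too. Jiang et al. (2024) proved linear dependence on $\delta$ for DANE on general convex objectives. Karimireddy et al. (2020) proved it for SCAFFOLD on quadratics, and Tovmasyan et al. (2026) extended it beyond quadratics with matching lower bounds. Theorem 3 shows that the corresponding statement for saddle points is false.

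For minimax problems, Sun and Wei (2022) proved linear convergence of a fixed-period drift-corrected method. The best worst-case bound we know for SCAFFOLD-S is the original $\kappa^2$; see the comparison in Beznosikov et al. (2023). Other algorithms are faster. Zhang et al. (2023) obtain $O(\kappa\log\frac1\epsilon)$ rounds with a coin, using control variates that carry memory between rounds. Beznosikov et al. (2021) obtain $O(\Delta\log\frac1\epsilon)$ with an additional correction step, and prove a matching lower bound for span-based algorithms. Our lower bounds concern narrower classes and are polynomially larger.

Several of our tools have precedents. Taking $\gamma_g<\gamma_l$ is Krasnosel'skii–Mann averaging, used for games as Lookahead (Chavdarova et al., 2021). Pethick et al. (2023) relate two-step Lookahead to the extragradient method, and our two-step upper bound is a direct use of this relation. Random durations are a known remedy for resonance in Hamiltonian Monte Carlo (Bou-Rabee and Sanz-Serna, 2017). Spectral lower bounds for stationary methods were developed by Arjevani et al. (2016) and, for games, by Azizian et al. (2020). These test one eigenvalue at a time, whereas our instances test a distribution on two eigenvalues. Finally, correcting a Lyapunov function by solving a Poisson equation is a standard device in stochastic approximation.

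## 3. Preliminaries

Write $z=(x,y)$, and let $z^*$ be the saddle point of $f$. Define the gradient mappings and their deviations by
$$G_i=(\nabla_xf_i,-\nabla_yf_i),\qquad G=\operatorname{avg}G_i,\qquad D_i=G_i-G.$$

**Definition 1.** Let $0<\mu\le\beta$ and $\mu\le\delta\le2\beta$. The class $\mathcal F(\mu,\beta,\delta)$ consists of all instances, with any $n,m,d$, in which each $f_i$ is differentiable and $\mu$-strongly convex-concave, each $G_i$ is $\beta$-Lipschitz, and each $D_i$ is $\delta$-Lipschitz.

In particular, $\langle G_i(z)-G_i(z'),z-z'\rangle\ge\mu\|z-z'\|^2$. The condition on $D_i$ is automatic when $\delta=2\beta$. The blockwise smoothness constant of Hou et al. agrees with $\beta$ up to a factor of two.

Hou et al. measure heterogeneity by a uniform bound $\zeta$ on $\|G_i-G_j\|$. We use $\delta$ because SCAFFOLD-S cancels constant offsets between clients, and because $\zeta$ is infinite for quadratics with different Hessians.

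**Algorithm 1** (one round of SCAFFOLD-S from the server point $z$, with $\gamma_l\ge0$ and $\gamma_g>0$).

1. Draw $N\ge1$ independently of the past. Compute and broadcast $G(z)$.
2. Each client sets $z_i^0=z$ and, for $k=0,\dots,N-1$, computes
$$g_i^k=G_i(z_i^k)-G_i(z)+G(z),\qquad z_i^{k+1}=z_i^k-\gamma_lg_i^k.$$
3. The server moves to $z^+=z-\gamma_g\sum_{k<N}\operatorname{avg}g_i^k$.

Under *random synchronization*, $\Pr(N=k)=p(1-p)^{k-1}$ for some $p\in(0,1]$. This is Algorithm 2 of Hou et al. with exact gradients. Under *deterministic synchronization*, $N=\tau$. We write $\tilde z^r$ for the server point after $r$ rounds.

**Definition 2.** A method *reaches accuracy $\epsilon$ in $R$ rounds* if
$$\mathbb E\|\tilde z^R-z^*\|^2\le\epsilon\|\tilde z^0-z^*\|^2$$
for every instance in $\mathcal F(\mu,\beta,\delta)$ and every $\tilde z^0$. The *communication complexity* of a family of methods is the least such $R$ over the family. Parameters may depend on $\mu,\beta,\delta,\epsilon$.

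Throughout, $0<\epsilon\le1/2$ and all hidden constants are absolute. Upper bounds hold for all $1\le\Delta\le2\kappa$. Lower bounds assume in addition that $\Delta$ exceeds an absolute constant $\Delta_0$.

## 4. SCAFFOLD-S

### 4.1 Random Synchronization

**Theorem 1.** *The communication complexity of SCAFFOLD-S with random synchronization, over all $(p,\gamma_l,\gamma_g)$, is*
$$\Theta\Big(\min\big\{\Delta^{4/3},\ \Delta^{4/5}\kappa^{2/5}\big\}\log\tfrac1\epsilon\Big).$$
*Under arbitrary heterogeneity this is $\Theta(\kappa^{6/5}\log\frac1\epsilon)$.*

The first comparison is with Minibatch Mirror-prox. Hou et al. asserted, without a lower bound, that SCAFFOLD-S cannot match it in the worst case. Theorem 1 confirms this, with a gap of $\kappa^{1/5}$ rather than $\kappa$. For $\Delta\ll\kappa^{3/4}$, SCAFFOLD-S is the faster of the two.

**Proof Sketch.** Let $T=\gamma_l/p$ be the mean duration of a round, and consider a mode rotating at a low frequency $\omega$. A damped round contracts it by about $\mu T+\omega^2T^2$. Heterogeneity couples this mode to faster ones. The coupling cancels to first order, but at second order it can expand the slow mode by about $\omega T\,(\delta T)^2\min\{1,\beta T\}$. Stability for every $\omega$ then amounts to
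$$(\delta T)^4\min\{1,\beta T\}^2\lesssim\mu T.$$
The complexity is $1/(\mu T)$ for the largest such $T$.

The main difficulty is to obtain the factor $\beta T$ for nonquadratic objectives, whose Hessians need not be continuous. We show that the leading error is an average of increments of $\operatorname{avg}\|D_i(z)-D_i(z^*)\|^2$ along the local trajectory. An explicit correction to the Lyapunov function then cancels it. The full proof is in Appendix A.

### 4.2 Deterministic Synchronization

**Theorem 2.** *The communication complexity of SCAFFOLD-S with deterministic synchronization, over all $(\tau,\gamma_l,\gamma_g)$, is*
$$\Theta\Big(\min\{\Delta^2,\ \kappa\}\log\tfrac1\epsilon\Big).$$

With a fixed period, then, SCAFFOLD-S does match Minibatch Mirror-prox, with no outer loop and no extra logarithm. Two local steps suffice. However, similarity helps only once $\Delta\ll\sqrt\kappa$, compared with $\Delta\ll\kappa^{3/4}$ for the coin.

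**Proof Sketch.** If $T=\gamma_l\tau\gg1/\beta$, some admissible mode makes exactly one turn per round. Damping does not help this mode. Mixing it with a mode that makes half a turn in the opposite direction expands it by about $\delta^2T^2$, against a contraction of $\mu T$. This forces $T\lesssim\mu/\delta^2$. The full proof is in Appendix B.

### 4.3 Other Local Solvers

One might hope for a better exponent from a third distribution of $N$, or from a stronger local solver. Let
$$\mathcal K=\{a\in\mathbb C:\ \operatorname{Re}a\ge\mu,\ |a|\le\beta\}.$$

**Definition 3.** A *stationary averaging method* is one whose iterates on linear instances $G_i(z)=A_iz$ satisfy
$$\tilde z^{r+1}=\tilde z^r-\operatorname{avg}\Phi_r(A_i)\,G(\tilde z^r).$$
Here $\Phi_0,\Phi_1,\dots$ are i.i.d. random rational functions with real coefficients and no poles in $\mathcal K$, whose law does not depend on the instance.

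On linear instances Algorithm 1 has $g_i^{k+1}=(I-\gamma_lA_i)g_i^k$. So for any law of $N$ it is such a method, with
$$\Phi(a)=\gamma_g\sum_{k<N}(1-\gamma_la)^k.\tag{1}$$
The class also covers arbitrary stepsize schedules within a round, local extragradient steps, and local momentum that is reset each round. DANE with proximal parameter $\theta>0$ and server stepsize $\eta>0$ has $\Phi(a)=\eta/(\theta+a)$.

**Theorem 3.** *The communication complexity of the family of stationary averaging methods is*
$$\Theta\Big(\min\{\Delta^{4/3},\ \kappa\}\log\tfrac1\epsilon\Big).$$
*SCAFFOLD-S attains it with a coin when $\Delta\le\kappa^{3/4}$, and with $\tau=2$ otherwise.*

The proof is in Appendix C.

**Remark 1.** For geometric $N$, the mean of (1) is $\gamma_g/(p+(1-p)\gamma_la)$, which has the same form as for DANE. On linear instances, the coin thus performs a proximal step in expectation. The lower bound of Theorem 1 uses only this form, so DANE with exact local solves also needs $\Omega(\kappa^{6/5}\log\frac1\epsilon)$ rounds under arbitrary heterogeneity.

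## 5. SCAFFOLD-Catalyst-S

At meta-iteration $t$, SCAFFOLD-Catalyst-S runs SCAFFOLD-S from $\bar z^t$ on the mappings $G_i(z)+\theta(z-\bar z^t)$ and calls the result $\bar z^{t+1}$. It remembers $\bar z^t$ over several rounds, so it falls outside Definition 3. Hou et al. take $\theta=\beta-\mu$ for their worst-case bound. Our analysis of the inner method permits $\theta=\delta$.

**Theorem 4.** *With $\theta=\delta$ and suitable inner parameters, SCAFFOLD-Catalyst-S reaches accuracy $\epsilon$ in $O(\Delta\log(1+\Delta)\log\frac1\epsilon)$ rounds.*

Up to one logarithm, this is the optimal rate of Beznosikov et al. (2021). By Theorem 3, the outer loop saves a factor $\min\{\Delta^{1/3},\kappa/\Delta\}$ over the best stationary averaging method, again up to that logarithm. The saving peaks at $\kappa^{1/4}$ for moderately similar clients. It disappears under arbitrary heterogeneity, the regime for which the loop was introduced. The proof is in Appendix D.

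## 6. Conclusion

We have found the communication complexity of SCAFFOLD-S under random and deterministic synchronization. Each version is polynomially faster than the other in some regime, and together they are optimal among stationary averaging methods. Our lower bounds do not cover averaged outputs or prescribed schedules that vary between rounds. The latter are of particular interest, since such schedules accelerate centralized descent-ascent (Shugart and Altschuler, 2025). Sharp noise terms for stochastic gradients also remain to be found.

---

# Appendix

We write $\gamma=\gamma_l$ and $q=1-p$. The two technical lemmas are proved in Appendix E.

**Conventions for upper bounds.** Translate so that $z^*=0$. Replacing $G_i$ by $G_i-G_i(0)$ changes neither $G$, nor the constants, nor the iterates. We may therefore assume $G_i(0)=D_i(0)=0$.

We analyze one round from a fixed server point $z$. Let $w^0=z$ and $w^{k+1}=w^k-\gamma G(w^k)$ be the centralized trajectory, and set
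$$s_k=\operatorname{avg}\|z_i^k\|^2,\qquad b_k^2=\operatorname{avg}\|z_i^k-z\|^2,\qquad h_k^2=\operatorname{avg}\|z_i^k-w^k\|^2.$$
The local direction can be written as
$$g_i^k=G_i(z_i^k)-D_i(z)=G(z_i^k)+e_i^k,\qquad e_i^k:=D_i(z_i^k)-D_i(z).\tag{2}$$

**Conventions for lower bounds.** Suppose a stationary averaging method reaches accuracy $\epsilon$ in $R$ rounds. Put
$$\phi=\mathbb E\Phi,\qquad\rho=1-\epsilon^{1/(2R)}>0.$$
Call a probability law $\nu$ *admissible* if it is supported on at most two points of $\mathcal K$ and has variance at most $\delta^2$. Lemma 2 shows that $\Phi(a)$ is integrable for each $a\in\mathcal K$, and that
$$\operatorname{Re}\big(\mathbb E_\nu[a]\ \mathbb E_\nu[\phi(a)]\big)\ge\rho\quad\text{for every admissible }\nu,\tag{3}$$
$$|a\phi(a)|^2\le2\operatorname{Re}(a\phi(a))\quad\text{and}\quad|a\phi(a)|\le2\quad\text{for every }a\in\mathcal K.\tag{4}$$
If $\rho\le1/2$, then $R\ge\log(1/\epsilon)/(4\rho)$. It therefore suffices to bound $\rho$ from above; each bound we obtain is below $1/2$ when $\Delta_0$ is large. Note also that $\kappa\ge\Delta_0/2$.

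## A. Random Synchronization

Theorem 5 gives the upper bound of Theorem 1 for $\Delta\le\kappa^{3/4}$. Theorem 6 gives it for $\Delta\ge\kappa^{3/4}$, where $\kappa\le\Delta^{4/5}\kappa^{2/5}\le\Delta^{4/3}$. Section A.3 gives the lower bound.

### A.1 Low Heterogeneity: Long Rounds

**Theorem 5.** *Set $T=\frac1{12}\mu^{1/3}\delta^{-4/3}$, $\gamma=\min\{\mu/\beta^2,T\}$, $p=\gamma/T$ and $\gamma_g=\gamma/2$. Then*
$$\mathbb E\|z^+\|^2\le\Big(1-\frac1{96\,\Delta^{4/3}}\Big)\|z\|^2.$$

*Proof.* We have $\mu T\le\delta T\le1/12$. For any nonnegative sequence with $x_0=0$,
$$\mathbb E\,\gamma\sum_{k<N}x_k\le\mathbb E\,\gamma\sum_{k<N}x_{k+1}=\gamma\sum_{k\ge0}q^kx_{k+1}=T\,\mathbb Ex_N.\tag{5}$$
Let $B^2=\mathbb Eb_N^2$. This is finite by Lemma 1(a), since $q(1+\gamma\delta)^2\le e^{-p+p/6}<1$. Lemma 1(a) and (5) also give $\mathbb Eh_N\le\delta TB$.

Insert $s_k\ge\frac12\|z\|^2-b_k^2$ and $2b_kb_{k+1}\le b_k^2+b_{k+1}^2$ into Lemma 1(b):
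$$s_{k+1}-s_k\le\gamma\Big[-\frac\mu2\|z\|^2+\mu b_k^2+2\delta h_k\|z\|+\delta(b_k^2+b_{k+1}^2)\Big].$$
Sum over $k<N$ and use (5), $\gamma\mathbb EN=T$ and $(\mu+2\delta)T\le1/4$. This gives
$$\mathbb Es_N\le\Big(1-\frac{\mu T}2\Big)\|z\|^2+2\delta^2T^2B\|z\|+\frac{B^2}4.$$
Since $z^+=\operatorname{avg}\frac12(z+z_i^N)$, convexity and the parallelogram law give $\|z^+\|^2\le\frac12\|z\|^2+\frac12s_N-\frac14b_N^2$. Hence
$$\mathbb E\|z^+\|^2\le\Big(1-\frac{\mu T}4\Big)\|z\|^2+\delta^2T^2B\|z\|-\frac{B^2}8\le\Big(1-\frac{\mu T}4+2\delta^4T^4\Big)\|z\|^2.$$
Finally, $2\delta^4T^4=2\mu T/12^3\le\mu T/8$ and $\mu T=\Delta^{-4/3}/12$. ∎

### A.2 High Heterogeneity: A Fair Coin

**Theorem 6.** *There is an absolute constant $c\in(0,1]$ such that, with*
$$p=\tfrac12,\qquad\gamma=c\min\Big\{\frac1\beta,\Big(\frac{\mu}{\beta^2\delta^4}\Big)^{1/5}\Big\},\qquad\gamma_g=\frac\gamma2,$$
*we have $\mathbb E\|\tilde z^R\|^2\le2(1-\gamma\mu/4)^R\|\tilde z^0\|^2$. Thus $O(\max\{\kappa,\Delta^{4/5}\kappa^{2/5}\}\log\frac1\epsilon)$ rounds suffice.*

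*Proof.* Put
$$\ell=\gamma\beta\le c,\qquad g=G(z),\qquad u=\gamma\|g\|\le\ell\|z\|,\qquad\mathcal E=\ell u^2+\ell\gamma^2\delta^2u\|z\|.$$
Write $O_k(X)$ for a quantity of norm at most $C(k+1)^Ce^{C\ell k}X$, with $C$ absolute. Bounds of this form are preserved by products and by partial sums in $k$. Only finitely many constants $C$ occur below. So once $c$ is small enough, summing such a bound against the geometric weights that appear gives $O(X)$, with a constant independent of $c$.

*Step 1: trajectories.* Since $\|g_i^k-g\|\le\beta\|z_i^k-z\|$, we have
$$\|z_i^{k+1}-z\|\le(1+\ell)\|z_i^k-z\|+u.$$
The same recursion holds for $w^k$. Therefore
$$z_i^k-z=O_k(u),\qquad\gamma g_i^k=\gamma g+O_k(\ell u),\qquad w^k=z-k\gamma g+O_k(\ell u),\tag{6}$$
$$z^+=z-\tfrac N2\gamma g+O_N(\ell u),\qquad\gamma G(z^+)=\gamma g+O_N(\ell u).\tag{7}$$
By (2), $\|z_i^{k+1}-w^{k+1}\|\le(1+\ell)\|z_i^k-w^k\|+\gamma\delta\|z_i^k-z\|$, and so
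$$z_i^k-w^k=O_k(\gamma\delta u).\tag{8}$$

*Step 2: the squared distance.* Using $\operatorname{avg}g_i^k=\operatorname{avg}G_i(z_i^k)$ and (7),
$$\|z^+\|^2=\|z\|^2-\gamma\sum_{k<N}\operatorname{avg}\langle G_i(z_i^k),z\rangle+\frac{N^2}4u^2+O_N(\ell u^2).$$
Substitute $z=z_i^k+\gamma\sum_{j<k}g_i^j$ in the inner product. Each client satisfies $\langle G_i(z_i^k),z_i^k\rangle\ge\mu\|z_i^k\|^2$. We keep this term for $k=0$ and drop it for $k>0$. With $G_i(z_i^k)=g_i^k+D_i(z)$, we obtain
$$\|z^+\|^2\le(1-\gamma\mu)\|z\|^2-\gamma^2\sum_{j<k<N}\operatorname{avg}\langle g_i^k+D_i(z),g_i^j\rangle+\frac{N^2}4u^2+O_N(\ell u^2).\tag{9}$$

By (6), $\gamma^2\langle g_i^k,g_i^j\rangle=u^2+O_k(\ell u^2)$. For the other part of the inner product, (2) and (8) give
$$g_i^j=G(w^j)+D_i(w^j)-D_i(z)+O_j(\ell\delta u).$$
Define $\Psi(v)=\operatorname{avg}\|D_i(v)\|^2$. Since $\operatorname{avg}D_i(z)=0$ and $\|D_i(z)\|\le\delta\|z\|$,
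$$\begin{aligned}\gamma^2\operatorname{avg}\langle D_i(z),g_i^j\rangle&=\gamma^2\operatorname{avg}\langle D_i(z),D_i(w^j)-D_i(z)\rangle+O_j(\mathcal E)\\&=\tfrac{\gamma^2}2\big(\Psi(w^j)-\Psi(z)\big)+O_j(\mathcal E).\end{aligned}$$
The second line uses $\gamma^2\|D_i(w^j)-D_i(z)\|^2=O_j(\gamma^2\delta^2u^2)$ and $\gamma\delta\le2\ell$.

For the fair coin, $\mathbb EN^2=6$ and $\mathbb E\sum_{j<k<N}x_j=\sum_{j\ge0}2^{-j}x_j$. The expected coefficient of $u^2$ in (9) is therefore $-2+\frac64=-\frac12$, and
$$\mathbb E\|z^+\|^2\le(1-\gamma\mu)\|z\|^2-\frac{u^2}2-\frac{\gamma^2}2\sum_{j\ge1}2^{-j}\big(\Psi(w^j)-\Psi(z)\big)+O(\mathcal E).\tag{10}$$

*Step 3: cancelling the sum.* For integers $t\ge0$, define
$$\psi_t(v)=\Psi\big(v-\tfrac t2\gamma G(v)\big),\qquad W=\psi_0+\sum_{j\ge1}2^{-j}\psi_{2j-1}.$$
We have $0\le\psi_t(v)\le\delta^2(1+t)^2\|v\|^2$, so the series below converge absolutely. Also,
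$$|\Psi(v)-\Psi(v')|\le\delta^2(\|v\|+\|v'\|)\|v-v'\|.$$
Together with (6) and (7), this yields
$$\gamma^2\Psi(w^j)=\gamma^2\psi_{2j}(z)+O_j(\mathcal E),\qquad\gamma^2\psi_t(z^+)=\gamma^2\psi_{t+N}(z)+O_{t+N}(\mathcal E).\tag{11}$$
The weights in $W$ are chosen so that, with every term evaluated at $z$,
$$\mathbb E\Big[\psi_N+\sum_{j\ge1}2^{-j}\psi_{2j-1+N}\Big]-W=\sum_{j\ge1}2^{-j}(\psi_{2j}-\psi_0).\tag{12}$$
To compare the coefficients of each $\psi_t$, replace $\psi_t$ by $x^t$. Since $\mathbb Ex^N=x/(2-x)$, equation (12) becomes
$$\Big(1+\frac x{2-x^2}\Big)\Big(\frac x{2-x}-1\Big)=\frac{x^2}{2-x^2}-1,$$
and both sides equal $2(x^2-1)/(2-x^2)$. From (11) and (12),
$$\gamma^2\big(\mathbb EW(z^+)-W(z)\big)=\gamma^2\sum_{j\ge1}2^{-j}\big(\Psi(w^j)-\Psi(z)\big)+O(\mathcal E).\tag{13}$$

*Step 4: contraction.* Let $V(v)=\|v\|^2+\frac{\gamma^2}2W(v)$. Since $0\le\gamma^2W(v)=O(\ell^2\|v\|^2)$, we have $\|v\|^2\le V(v)\le2\|v\|^2$ for small $c$. Adding half of (13) to (10) gives, for an absolute constant $C$,
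$$\mathbb EV(z^+)\le V(z)-\gamma\mu\|z\|^2-\big(\tfrac12-C\ell\big)u^2+C\ell\gamma^2\delta^2u\|z\|.$$
Take $c\le1/(4C)$. Maximizing over $u$, the last two terms sum to at most
$$C^2\gamma^6\beta^2\delta^4\|z\|^2\le C^2c^5\gamma\mu\|z\|^2\le\tfrac12\gamma\mu\|z\|^2.$$
Thus $\mathbb EV(z^+)\le(1-\gamma\mu/4)V(z)$. Iterating proves the theorem. ∎

### A.3 Lower Bound

If $\gamma>0$, then (1) equals $\gamma_g(1-(1-\gamma a)^N)/(\gamma a)$, and its integrability forces $q|1-\gamma a|<1$. That inequality is trivial if $\gamma=0$. Hence, on $\mathcal K$,
$$\phi(a)=\gamma_g\sum_{k\ge0}q^k(1-\gamma a)^k=\frac{\gamma_g}{p+q\gamma a}.$$
In particular,
$$\phi(\mu+\mathrm is)=\frac\alpha{1+\mathrm its},\qquad\alpha=\frac{\gamma_g}{p+q\gamma\mu},\qquad t=\frac{q\gamma}{p+q\gamma\mu}<\frac1\mu.$$

The point mass at $\mu$ in (3) gives $\rho\le\alpha\mu$. Applying (4) at $\mu+\mathrm is$ with $\mu^2+s^2=\beta^2$ gives $\alpha\beta^2\le2(\mu+ts^2)$. Therefore
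$$\rho\le2\mu t+2\kappa^{-2}.\tag{14}$$

It remains to bound $t$, which we may assume is positive. Set
$$b=\min\Big\{\frac\delta8,\frac4t\Big\},\quad v=\min\Big\{\frac\beta4,\frac1t\Big\},\quad X=\frac{t^2b^2}{1+t^2v^2},\quad\omega=\frac{Xv}2,\quad H=\begin{pmatrix}\omega&b\\b&v\end{pmatrix}.$$
Then $t^2b^2/2\le X\le16$, and $\omega=\frac b2\cdot tb\cdot\frac{tv}{1+t^2v^2}\le b$. All entries of $H$ lie in $[0,\beta/4]$, so $\|H\|\le\beta/2$.

Let $\nu$ be the spectral measure of $\mu I+\mathrm iH$ at the first coordinate vector. It is supported on two points of $\mathcal K$, with mean $\mu+\mathrm i\omega$ and variance $b^2$. It is therefore admissible. By the Schur complement formula,
$$\mathbb E_\nu\phi=\alpha\big[(I+\mathrm itH)^{-1}\big]_{11}=\frac\alpha{1+\mathrm it\omega+X(1-\mathrm itv)}=\frac\alpha{1+X-\mathrm it\omega}.$$
Now (3) requires $\mu(1+X)>t\omega^2$, that is,
$$(tv)^2X^2<4\mu t(1+X).\tag{15}$$

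If $t\delta\ge32$, then $tb=4$, $tv=1$ and $X=8$. In that case (15) reads $64<36\mu t$, which is false. Hence $b=\delta/8$, and (15) gives
$$(t\delta)^4\min\{1,t\beta\}^2=O(\mu t).$$
So either $(\mu t)^3\Delta^4=O(1)$ or $(\mu t)^5\Delta^4\kappa^2=O(1)$. With (14) and $\Delta\le2\kappa$, we conclude that
$$\rho=O\big(\max\{\Delta^{-4/3},\ \Delta^{-4/5}\kappa^{-2/5}\}\big).$$
This completes the proof of Theorem 1. ∎

## B. Deterministic Synchronization

Theorems 7 and 8 give the upper bound of Theorem 2, and Section B.3 gives the lower bound.

### B.1 Arbitrary Heterogeneity: Two Local Steps

**Theorem 7.** *With $\tau=2$, $\gamma=1/(2\beta)$ and $\gamma_g=1/(16\beta)$, we have $\|z^+\|^2\le(1-\frac1{8\kappa})\|z\|^2$.*

*Proof.* Every client has $z_i^1=w:=z-\gamma G(z)$, so $z^+=z-\gamma_g(G(z)+G(w))$. Since $\|G(w)-G(z)\|\le\frac12\|G(z)\|$,
$$\begin{aligned}\langle G(z)+G(w),z\rangle&=\langle G(z),z\rangle+\langle G(w),w\rangle+\gamma\langle G(w),G(z)\rangle\\&\ge\mu\|z\|^2+\tfrac\gamma2\|G(z)\|^2.\end{aligned}$$
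Also $\|G(z)+G(w)\|\le\frac52\|G(z)\|$. Hence
$$\|z^+\|^2\le(1-2\gamma_g\mu)\|z\|^2-\gamma_g\big(\gamma-\tfrac{25}4\gamma_g\big)\|G(z)\|^2,$$
and the last term can be dropped because $\gamma=8\gamma_g$. ∎

### B.2 Low Heterogeneity: Long Rounds

**Theorem 8.** *Set $T=\mu/(48\delta^2)$, $\tau=\lceil T\beta^2/\mu\rceil$ and $\gamma=\gamma_g=T/\tau$. Then $\|z^+\|^2\le(1-\frac1{192\Delta^2})\|z\|^2$.*

*Proof.* We have $\gamma\le\mu/\beta^2$ and $\delta T\le1/48$. For $k\le\tau$, Lemma 1(a) gives $b_k\le3\|z\|$ and $h_k\le3\delta T\|z\|$. For $k<\tau$, Lemma 1(b) then gives
$$s_{k+1}\le(1-\gamma\mu)s_k+24\gamma\delta^2T\|z\|^2=(1-\gamma\mu)s_k+\tfrac12\gamma\mu\|z\|^2.$$
Unrolling, $\|z^+\|^2\le s_\tau\le\frac12(1+e^{-\mu T})\|z\|^2\le(1-\mu T/4)\|z\|^2$. ∎

### B.3 Lower Bound

We show that $\rho=O(\max\{\Delta^{-2},\kappa^{-1}\})$. If $\tau=1$, the local stepsize has no effect and we set $\gamma=0$. Let $T=\gamma\tau$. For $\gamma>0$, put $\eta=\gamma_g/\gamma$, so that
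$$a\phi(a)=\eta\big(1-(1-\gamma a)^\tau\big).$$

*Step 1: $\gamma\beta<2$.* Suppose not. Then $\tau\ge2$, so $\vartheta=2\pi\lfloor\tau/2\rfloor/\tau$ lies in $[2\pi/3,\pi]$. Define $a$ by $1-\gamma a=\frac{\gamma\beta}2e^{\mathrm i\vartheta}$. Then $|a|\le\beta$ and $\operatorname{Re}a\ge\beta/4\ge\mu$, so $a\in\mathcal K$. But $a\phi(a)=\eta(1-(\gamma\beta/2)^\tau)\le0$, contradicting (3). In particular, $\gamma\mu\le1/2$.

*Step 2: the case $T\delta\ge32\pi$.* For $s\in[\delta/8,\delta/4]$, we have $a=\mu+\mathrm is\in\mathcal K$ and $\gamma s\le1$. Up to sign, the argument of $(1-\gamma a)^\tau$ is $\tau\arctan\frac{\gamma s}{1-\gamma\mu}$. Its derivative in $s$ is
$$\frac{T(1-\gamma\mu)}{(1-\gamma\mu)^2+\gamma^2s^2}\ge\frac T4.$$
The argument thus varies by at least $\pi$ over the interval, so $a\phi(a)$ is real for some such $s$. Apply (3) with equal weights on $\mu\pm\mathrm is$, and then (4):
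$$\rho\le\mu\operatorname{Re}\phi(a)=a\phi(a)\frac{\mu^2}{|a|^2}\le\frac{128}{\Delta^2}.$$

*Step 3: the case $T\delta<32\pi$.* Now $\mu T\le1/100$, because $\Delta\ge\Delta_0$. The real point $a=\min\{\beta,1/T\}$ lies in $\mathcal K$ and satisfies $(1-\gamma a)^k\ge1-k/\tau$. Hence $\phi(a)\ge\gamma_g\tau/2$, and (4) gives $\gamma_g\tau\le4/a$. It follows that
$$\rho\le\mu\phi(\mu)\le\mu\gamma_g\tau\le4\max\{\kappa^{-1},\mu T\}.$$
It remains to show that $T\le250\max\{1/\beta,\mu/\delta^2\}$ in this case.

*Step 4: resonance.* Suppose $T$ is larger. Then $\tau>125$ by Step 1. Define
$$\omega_1=\frac{1-\gamma\mu}\gamma\tan\frac{2\pi}\tau,\qquad\omega_2=\frac{1-\gamma\mu}\gamma\tan\frac\pi\tau,\qquad a_1=\mu+\mathrm i\omega_1,\qquad a_2=\mu-\mathrm i\omega_2.$$
We have $2\omega_2\le\omega_1\le7/T\le\beta/2$, so $a_1,a_2\in\mathcal K$. Also $\omega_2\ge\pi/(2T)\ge2\mu$. By construction,
$$(1-\gamma a_1)^\tau=\Big(\frac{1-\gamma\mu}{\cos(2\pi/\tau)}\Big)^\tau\ge1-\mu T,\qquad(1-\gamma a_2)^\tau<0.$$
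The numbers $c_j=a_j\phi(a_j)$ are therefore real, with $c_1\le\eta\mu T$ and $c_2\ge\eta$. Moreover $c_1>0$ by (3).

Let $\nu$ put weight $\lambda=2\mu T\le1/50$ on $a_2$ and the rest on $a_1$. Its variance is at most
$$\lambda(\omega_1+\omega_2)^2\le221\mu/T\le\delta^2,$$
so it is admissible. Its mean is $a_0=\mu+\mathrm i\omega_0$ with $\omega_2\le\omega_0\le\omega_1$. Hence
$$\operatorname{Re}\frac{a_0}{a_1}\le1,\qquad\operatorname{Re}\frac{a_0}{a_2}=\frac{\mu^2-\omega_0\omega_2}{\mu^2+\omega_2^2}\le-\frac12.$$
Consequently,
$$\operatorname{Re}(a_0\,\mathbb E_\nu\phi)=(1-\lambda)c_1\operatorname{Re}\frac{a_0}{a_1}+\lambda c_2\operatorname{Re}\frac{a_0}{a_2}\le\eta\mu T-\frac{\lambda\eta}2=0.$$
This contradicts (3) and completes the proof of Theorem 2. ∎

## C. Stationary Averaging Methods

*Proof of Theorem 3.* The upper bound follows from Theorems 5 and 7. For the lower bound, set
$$L=\min\Big\{\frac\beta2,\Big(\frac{\delta^4}\mu\Big)^{1/3}\Big\},\qquad s=\frac{\delta^2}{64L}.$$
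Since $L\ge\delta/4$, we have $s\le\delta/16\le L/4$. Also $s\ge\mu\Delta^{2/3}/64\ge\mu$. The points $\mu\pm\mathrm is$ and $\mu+\mathrm iL$ lie in $\mathcal K$. Because $\Phi$ has real coefficients, we can write $\phi(\mu\pm\mathrm is)=\xi\mp\mathrm i\chi$ with $\xi,\chi$ real. We apply three tests.

First, equal weights on $\mu\pm\mathrm is$ in (3) give $\rho\le\mu\xi$.

Second, (4) at $\mu+\mathrm is$ gives
$$\tfrac12s^2\xi^2\le\mu\xi+s\chi.\tag{16}$$

Third, put weight $\lambda=2s/(L+s)\le1/2$ on $\mu+\mathrm iL$ and the rest on $\mu-\mathrm is$. This law has mean $\mu+\mathrm is$ and variance $2s(L-s)\le\delta^2$. By (4), $|\phi(\mu+\mathrm iL)|\le2/L$. Since $|\mu+\mathrm is|\le2s$, inequality (3) implies
$$0<(1-\lambda)(\mu\xi-s\chi)+\frac{4\lambda s}L,\qquad\text{and so}\qquad s\chi\le\mu\xi+\frac{16s^2}{L^2}.$$

Substituting into (16) gives $\xi^2\le4\mu\xi/s^2+32/L^2$. Hence $\xi\le4\mu/s^2+6/L$. By the choice of $L$,
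$$\frac\mu{s^2}=\frac{64^2\mu L^2}{\delta^4}\le\frac{64^2}L.$$
Therefore $\rho\le\mu\xi=O(\mu/L)=O(\max\{\kappa^{-1},\Delta^{-4/3}\})$. ∎

## D. SCAFFOLD-Catalyst-S

*Proof of Theorem 4.* The outer argument is the inexact proximal point analysis used by Hou et al. Let $J(\bar z)$ be the zero of $z\mapsto G(z)+\delta(z-\bar z)$. Strong monotonicity gives
$$\|J(\bar z)-z^*\|\le\frac{\Delta}{1+\Delta}\|\bar z-z^*\|,\qquad\text{and hence}\qquad\|\bar z-J(\bar z)\|\le2\|\bar z-z^*\|.$$
Regularization leaves each $D_i$ unchanged. The subproblem therefore lies in $\mathcal F(\mu+\delta,\beta+\delta,\mu+\delta)$, whose similarity ratio is one. With the parameters of Theorem 5 for this class, each round multiplies the mean squared distance to $J(\bar z^t)$ by at most $95/96$.

Run $K=\lceil192\log(4(1+\Delta))\rceil$ rounds from $\bar z^t$, so that $(95/96)^{K/2}\le1/(4(1+\Delta))$. Conditionally on $\bar z^t$, Minkowski's inequality gives
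$$\big(\mathbb E\|\bar z^{t+1}-z^*\|^2\big)^{1/2}\le\Big(\frac\Delta{1+\Delta}+\frac1{2(1+\Delta)}\Big)\|\bar z^t-z^*\|=\Big(1-\frac1{2(1+\Delta)}\Big)\|\bar z^t-z^*\|.$$
Thus $\lceil(1+\Delta)\log\frac1\epsilon\rceil$ meta-iterations of $K$ rounds each suffice. ∎

## E. Technical Lemmas

### E.1 Client Drift

**Lemma 1.** *If $\gamma\le\mu/\beta^2$, then for every $k\ge0$:*

(a) $h_{k+1}\le h_k+\gamma\delta b_k$ *and* $b_k\le2(1+\gamma\delta)^k\|z\|$;

(b) $s_{k+1}\le(1-\gamma\mu)s_k+2\gamma\delta\big(h_k\|z\|+b_k\min\{b_{k+1},h_{k+1}\}\big)$.

*Proof.* Let $F(v)=v-\gamma G(v)$. Then $F(0)=0$ and
$$\|F(v)-F(v')\|^2\le(1-2\gamma\mu+\gamma^2\beta^2)\|v-v'\|^2\le(1-\gamma\mu)\|v-v'\|^2.$$
In particular, $\|w^k\|\le\|z\|$. By (2), $z_i^{k+1}=F(z_i^k)-\gamma e_i^k$, where $\operatorname{avg}\|e_i^k\|^2\le\delta^2b_k^2$.

Minkowski's inequality now gives the first claim of (a). Since $b_k\le h_k+2\|z\|$, that claim implies $h_{k+1}+2\|z\|\le(1+\gamma\delta)(h_k+2\|z\|)$. With $h_0=0$, this gives the second.

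For (b), expand $\|F(z_i^k)\|^2=\|z_i^{k+1}+\gamma e_i^k\|^2$ to get
$$s_{k+1}\le(1-\gamma\mu)s_k-2\gamma\operatorname{avg}\langle e_i^k,z_i^{k+1}\rangle.$$
The $D_i$ average to zero at every point. So $\operatorname{avg}e_i^k=\operatorname{avg}(D_i(z_i^k)-D_i(w^k))$, which has norm at most $\delta h_k$. For any vector $v$, it follows that
$$|\operatorname{avg}\langle e_i^k,z_i^{k+1}\rangle|\le\delta h_k\|v\|+\delta b_k\big(\operatorname{avg}\|z_i^{k+1}-v\|^2\big)^{1/2}.$$
Taking $v=z$ and $v=w^{k+1}$ proves (b). ∎

### E.2 Two-Client Instances

**Lemma 2.** *Suppose a stationary averaging method reaches accuracy $\epsilon$ in $R$ rounds. Then $\Phi(a)$ is integrable for each $a\in\mathcal K$, and every admissible $\nu$ satisfies*
$$\big|1-\mathbb E_\nu[a]\ \mathbb E_\nu[\phi(a)]\big|\le\epsilon^{1/(2R)}=1-\rho.$$
*In particular, (3) and (4) hold.*

*Proof.* Take $m=d$ and identify $(x,y)$ with $x+\mathrm iy$. For real symmetric matrices $P,Q$, the function
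$$\tfrac12x^\top Px-x^\top Qy-\tfrac12y^\top Py$$
has gradient mapping $z\mapsto(P+\mathrm iQ)z$. Suppose $P+\mathrm iQ=U\Lambda U^\top$, with $U$ real orthogonal and $\Lambda$ diagonal with entries in $\mathcal K$. Then $P\succeq\mu I$ and $\|P+\mathrm iQ\|\le\beta$, so this function is a valid client.

First take identical scalar clients $G_i(z)=az$. By independence of the rounds,
$$\mathbb E|\tilde z^R|^2=\big(\mathbb E|1-a\Phi(a)|^2\big)^R|\tilde z^0|^2.$$
The left side is finite, so $\Phi(a)$ is integrable.

Now let $\nu$ have weights $1-\lambda$ and $\lambda$ at $a_1$ and $a_2$. Take two clients $A_\pm=U_\pm\operatorname{diag}(a_1,a_2)U_\pm^\top$, where $U_\pm$ is the rotation with cosine $\sqrt{1-\lambda}$ and sine $\pm\sqrt\lambda$. Explicitly,
$$A_\pm=\begin{pmatrix}(1-\lambda)a_1+\lambda a_2&\pm\sqrt{\lambda(1-\lambda)}\,(a_1-a_2)\\\pm\sqrt{\lambda(1-\lambda)}\,(a_1-a_2)&\lambda a_1+(1-\lambda)a_2\end{pmatrix}.$$
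Their average $A$ is diagonal, with first entry $\mathbb E_\nu[a]$. The quantity $\|A_\pm-A\|^2$ equals the variance of $\nu$, so the instance lies in $\mathcal F(\mu,\beta,\delta)$.

The matrices $\mathbb E\Phi(A_\pm)$ have the same form, with $\phi(a_j)$ in place of $a_j$. Their average is therefore diagonal, with first entry $\mathbb E_\nu[\phi(a)]$. Starting from the first coordinate vector $\tilde z^0$, independence of the rounds gives
$$\mathbb E\tilde z^R=\big(1-\mathbb E_\nu[a]\ \mathbb E_\nu[\phi(a)]\big)^R\tilde z^0.$$
The stated bound follows from $\|\mathbb E\tilde z^R\|^2\le\mathbb E\|\tilde z^R\|^2\le\epsilon$.

Taking real parts gives (3). For a point mass, the bound implies $|1-a\phi(a)|\le1$, which gives (4). ∎
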